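# Freehand: Model Evaluation under Distribution Shift with Unknown Slice Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A model's performance on an unlabeled target distribution can be estimated by reweighting labeled source data along user-written attributes, or slices. Slicing functions make mistakes, and the usual corrections need known error rates or several measurements of each slice. We show that typical source distributions require neither. We observe one noisy reading of each of $k$ discrete slices, with unknown error rates that may change between source and target. The log density ratio of the true slices has unknown interactions of order at most $d$. Both the ratio and the error rates may depend on the label. We prove that target performance is identified for almost every source once $k$ is moderately larger than $d$. For label-independent shift on many binary slices we find the exact limit: generic identification holds if and only if $d\le k-3$. Our main result is quantitative. After a random perturbation of size $\tau$ of an arbitrary source, $\mathrm{poly}(k)/(\tau\epsilon)^2$ samples give error $\epsilon$ for every bounded shift of fixed order. The dependence on $\tau$ and $\epsilon$ is optimal.

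## 1 Introduction

Practitioners often know which attributes of their data will change after deployment, even when they have no target labels. Mandoline (Chen et al., 2021) turns this knowledge into a performance estimate. The user writes slicing functions for the attributes, a log-linear density ratio is fitted over them, and the validation set is reweighted.

Because slicing functions are heuristics, Mandoline also asks for *correction matrices* that describe their errors, one for each slice in each domain. Its error bound has a term for wrong matrices that does not shrink with more data. Yet the target matrices describe how a heuristic behaves on exactly the data that nobody has annotated.

Weak supervision learns such error rates by comparing several heuristics for the same variable. Here each variable has only one. If a slicing function fires more often after deployment, its attribute may have become more common, or the function may have become less accurate.

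We show that the two causes can be separated through the dependence between *different* slices. Noise acts on each slice separately, while reweighting acts on all of them together. We prove that two different mechanisms built from noise and low-order reweighting must disagree on a subspace of large dimension. There are too few mechanisms for any pair of them to agree on a typical source.

The resulting estimator, Freehand, takes no correction matrices and no dependency graph, and it permits concept drift. We prove three theorems.

1. For almost every source, target performance is identified under every shift of order $d$. Twelve binary slices suffice for all pairwise shifts, even if the shift and the noise depend on whether the model is correct.
2. For label-independent shift on many binary slices, generic identification holds exactly when the top three orders of interaction are absent.
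3. Every source, once slightly perturbed, can be evaluated from polynomially many samples at the rate $n^{-1/2}$.

We close with a lower bound, which shows that independent slices are a worst case. Our guarantees are statistical: we do not give a polynomial-time algorithm.

## 2 Background

**Notation.** Slices take values in $\Omega=\{0,\dots,\kappa-1\}$. For $a\in\Omega^k$, let $|a|$ count its nonzero coordinates, and define the monomial $\chi_a(x)=\prod_{i:a_i\ne0}\mathbf 1\{x_i=a_i\}$. Every function on $\Omega^k$ has a unique expansion $f=\sum_a f[a]\chi_a$. Its *degree* is the largest $|a|$ with $f[a]\neq0$. For $R\ge1$, set
$$\|f\|_R=\sum_a|f[a]|R^{|a|}.$$
This norm is submultiplicative and dominates $\sup|f|$. The norm of a $\kappa\times\kappa$ matrix is its largest absolute row sum. $M_f$ denotes multiplication by $f$. Subscripts $s$ and $t$ refer to source and target.

### 2.1 Importance Weighting with Noisy Covariates

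With exact slices, a log-linear density ratio is fitted by matching moments (Tsuboi et al., 2009). With noisy slices and a known error matrix, one can invert the matrix to obtain unbiased weights (Pearl, 2010; McCaffrey et al., 2013). Unknown error matrices are usually learned from several conditionally independent measurements (Dawid and Skene, 1979; Hui and Walter, 1980). Appendix C discusses further work.

### 2.2 Problem Formulation

An example has true slices $g\in\Omega^k$, observed slices $\tilde g\in\Omega^k$, a class $Z\in\{1,\dots,J\}$, and a performance score $\ell\in[0,1]$. The class may be trivial ($J=1$), the label, or an indicator that the model is correct.

We observe $n_s$ independent source copies of $(\tilde g,Z,\ell)$ and, independently, $n_t$ target copies of $\tilde g$. We never observe $g$. The goal is to estimate $\mathcal L_t=\mathbb E_t[\ell]$.

**Example 2.1.** Take four binary slices with independent errors. Noise multiplies each covariance $\sigma_{ij}$ by a factor of the form $\alpha_i\alpha_j$. Hence $\sigma_{12}\sigma_{34}/(\sigma_{13}\sigma_{24})$ does not depend on the error rates. Reweighting the population usually changes this ratio. So the observed data contain evidence of shift that noise cannot imitate.

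## 3 The Freehand Framework

### 3.1 Modeling Distribution Shift

**Assumption 1.** Fix $d\geq 1$.

1. *Noise.* In each domain $e\in\{s,t\}$, the coordinates of $\tilde g$ are independent given $(g,Z)$. Given $Z=z$, the law of $\tilde g_i$ is row $g_i$ of an invertible stochastic matrix $K_{e,z,i}$, called a *channel*.
2. *Shift of order $d$.* We have $p_t(g,z)=w_z(g)\,p_s(g,z)$, where $\log w_z$ has degree at most $d$.
3. *Score.* In both domains $\mathbb E[\ell\mid g,Z,\tilde g]=\bar\ell(g,Z)$, for the same function $\bar\ell$.

The channels, the ratios $w_z$, the source law $p_s(g,z)$ and $\bar\ell$ are all unknown.

With $J=1$ this is covariate shift along the slices. If $Z$ records whether the model is correct and $\ell$ is accuracy, part 3 holds automatically. The shift may then change the model's accuracy within a slice, and slicing errors may be correlated with model errors.

A block of $j$ binary slices with dependent errors can be treated as one slice with $\kappa=2^j$. This accommodates Mandoline's edges between slicing functions.

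An *explanation* is a pair of distributions that satisfies Assumption 1 and produces the observed laws. We say that $\mathcal L_t$ is *identified* if all explanations give it the same value.

### 3.2 Importance Weighting Based on Noisy Slices

Let $K_{e,z}=\bigotimes_iK_{e,z,i}$ act on functions, so that $(K_{e,z}f)(g)=\mathbb E_e[f(\tilde g)\mid g,Z=z]$. Write $\theta_z=(K_{s,z},w_z,K_{t,z})$, and define the *transfer operator* and *denoised weights*
$$T_{\theta_z}=K_{s,z}^{-1}M_{w_z}K_{t,z},\qquad \tilde w_z=T_{\theta_z}1 .$$

**Proposition 1.** Under Assumption 1, for every $f$,
$$\mathbb E_t[f(\tilde g)]=\mathbb E_s[(T_{\theta_Z}f)(\tilde g)],\qquad \mathcal L_t=\mathbb E_s[\tilde w_Z(\tilde g)\,\ell].$$

It is therefore enough to learn the transfer operator. Its three factors need not be identified. For example, if $w=1$ and $K_s=K_t$, the operator is the identity whatever the noise.

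### 3.3 Estimation Approach

Fix $A,L\ge1$. Let $\Theta$ be the compact set of triples $(K_s,w,K_t)$ in which every channel has an inverse of norm at most $A$, and $\log w$ has degree at most $d$ and $\|\log w\|_1\le L$. Put $R_0=4\kappa^2A$. With $\hat{\mathbb E}$ denoting sample averages, define
$$\hat\Delta(\theta)=\max_{a\in\Omega^k}R_0^{-|a|}\,\Big|\hat{\mathbb E}_t[\chi_a(\tilde g)]-\hat{\mathbb E}_s[(T_{\theta_Z}\chi_a)(\tilde g)]\Big| .$$

> **Algorithm 1 (Freehand).**
> **Input:** the two samples and $d,A,L$.
> 1. Find $\hat\theta\in\Theta^J$ minimizing $\hat\Delta$.
> 2. Return $\hat{\mathcal L}=\hat{\mathbb E}_s[(T_{\hat\theta_Z}1)(\tilde g)\,\ell]$.

## 4 Theoretical Analysis

We begin with identification, which needs no bounds $A$ or $L$. Let $N_d=\sum_{j\le d}\binom kj(\kappa-1)^j$.

**Theorem 1.** Suppose that
$$\kappa^{k-d}>4J\big(N_d+2k\kappa(\kappa-1)\big).\tag{1}$$
For all source laws $p_s(g,z)$ outside a Lebesgue-null set, $\mathcal L_t$ is identified, whatever the channels, the shift of order $d$, and the score.

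For binary slices, (1) holds when $(d,J)=(1,1)$ and $k\ge9$, and when $(d,J)=(2,2)$ and $k\ge12$. For fixed $J$ and large $k$, it holds for all $d\le0.22k$. If the shift is also generic, $d$ can be much larger.

**Theorem 2.** Let $\kappa=2$ and $J=1$, and consider only strictly positive laws for $g$. There is an absolute constant $k_0$ such that the following hold for $k\ge k_0$.

1. If $d\le k-3$, then for almost every pair $(p_s,p_t)$ with a shift of order $d$, $\mathcal L_t$ is identified for all channels and scores.
2. If $d\ge k-2$, then for almost every such pair, all channels with positive entries, and almost every $\bar\ell$, it is not identified.

These theorems leave open the possibility that exponentially many samples are needed. We rule this out in the sense of smoothed analysis (Spielman and Teng, 2004).

Let $r=2d+2$ and $N=N_r-1$, and set $\psi_a(g)=\prod_{i:a_i\ne0}(\mathbf 1\{g_i=a_i\}-\mathbf 1\{g_i=0\})$. Given any distribution $\bar p$, its *$\tau$-perturbation* is
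$$p_s(g,z)=(1-\tau)\,\bar p(g,z)+\frac{\tau}{J\kappa^k}\Big(1+\frac1N\sum_{1\le|a|\le r}\xi_{z,a}\psi_a(g)\Big),\tag{2}$$
where the $\xi_{z,a}$ are independent and uniform on $[-1,1]$. This is a distribution within total variation distance $\tau$ of $\bar p$, and it uses only polynomially many random numbers.

**Theorem 3 (main theorem).** There are constants $C$ and $k_0$, depending only on $\kappa,d,J,A,L$, with the following property. Let $k\ge k_0$ and $2^{-k}\le\tau\le1$. Fix any $\bar p$ and any source channels allowed by $\Theta$.

With probability at least $1-e^{-k}$, the source (2) is such that, for every target and score satisfying Assumption 1 with $\theta\in\Theta^J$, Algorithm 1 achieves
$$|\hat{\mathcal L}-\mathcal L_t|\le\frac{C\,k^{6d+4}}{\tau}\sqrt{\frac{k+\log(1/\varepsilon)}{\min(n_s,n_t)}}$$
with probability at least $1-\varepsilon$ over the samples.

If the actual source and target laws of $(\tilde g,Z,\ell)$ are only within total variation distance $\nu$ of such a pair, the bound holds with $\nu$ added to the square root.

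Two features of Theorem 3 deserve comment.

- The target may be chosen after the perturbation, with full knowledge of it. The algorithm does not know $\bar p$, $\tau$ or $\xi$.
- The main step is a stable version of Theorem 1. If the difference of two transfer operators is close to a low-rank operator, then it is close to zero, with only a polynomial loss (Lemma 6). The exponent of $k$ has not been optimized.

**Comparison to Mandoline.** Theorem 3 has no bias term for wrong correction matrices. It also covers arbitrary interaction graphs, any fixed order, and concept drift. In exchange, the source must be typical, the optimization is nonconvex, and the effect $\nu$ of missing slices is amplified by a polynomial factor.

## 5 Slice Design

Some condition on the source is unavoidable.

**Proposition 2.** Let $\kappa=2$, $J=1$, $A\ge3$, $L\ge4$ and $0\le\tau\le1/2$, and let $\bar p$ be uniform. For every value of $\xi$, there are a score and two targets with shifts of order one such that any estimator, on one of the two, has error at least
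$$\frac1{32}\min\Big\{1,\frac1{\tau\sqrt{n_t}}\Big\}$$
with probability at least $1/4$. This holds even if the source distribution and source channels are known.

So the factor $1/(\tau\sqrt n)$ in Theorem 3 cannot be improved. At $\tau=0$ the slices are independent, as in Mandoline's graphical model without edges, and no amount of data replaces knowledge of the noise.

This suggests choosing slices whose true attributes are dependent and whose errors have separate causes. Extra slices can help even if they do not enter the density ratio. For fixed $d$, the left side of (1) grows exponentially in $k$ and the right side only polynomially.

## 6 Conclusion

For typical sources, the observed slices contain the information that correction matrices were meant to supply, and polynomially many samples extract it. The main remaining question is computational: for which sources can Algorithm 1 be run in polynomial time?

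## A Notation Glossary

The proofs use the following notation, relative to a chosen coordinate $i$.

| Symbol | Meaning |
|---|---|
| $f_u$ | The restriction of $f$ to $x_i=u$. |
| $E^{uv}$ | The block $f\mapsto\big(E(\mathbf 1\{x_i=v\}f)\big)_u$ of an operator $E$. It acts on functions of the other coordinates. |
| Product operator | $G=\bigotimes_jG_j$, with each $G_j$ invertible and $G_j1=1$. |
| $G_{-i},\ G_{<i},\ G_{>i}$ | The product of the factors with $j\ne i$, $j<i$, $j>i$. |
| Binomial of degree $j$ | A function $\alpha e^{\varphi}-\beta$, with $\alpha,\beta\in\mathbb R$ and $\deg\varphi\le j$. |
| $\Pi_jf$ | $\sum_{\lvert a\rvert\le j}f[a]\chi_a$. |

## B Theoretical Results

### B.1 Proof of Proposition 1

For any $h$, we have $\mathbb E_s[(K_{s,Z}^{-1}h)(\tilde g)\mid g,Z]=h(g)$. Taking $h=w_ZK_{t,Z}f$ gives the first identity. For the second, part 3 of Assumption 1 gives
$$\mathbb E_s[\tilde w_Z(\tilde g)\ell]=\mathbb E_s[\tilde w_Z(\tilde g)\bar\ell(g,Z)]=\mathbb E_s[w_Z(g)\bar\ell(g,Z)]=\mathcal L_t.\qquad\square$$

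### B.2 Preliminaries

We use these standard facts about semialgebraic sets (Bochnak et al., 1998).

- A semialgebraic subset of a semialgebraic manifold is null exactly when it has empty interior.
- A semialgebraic family of nonempty sets has a semialgebraic selection, and this is smooth outside a set of lower dimension.
- The union of a semialgebraic $j$-parameter family of sets of dimension at most $j'$ has dimension at most $j+j'$.

Shifts of order $d$ have the polynomial parametrization $w=\prod_{|a|\le d}(1+\lambda_a\chi_a)$, with $\lambda_a>-1$.

**Lemma 1.** A nonzero function of degree at most $j$ on $\Omega^n$ is nonzero at $\kappa^{n-j}$ points or more. The same holds for a nonzero binomial of degree $j$.

*Proof.* Choose a monomial of highest degree with nonzero coefficient. Fixing the variables outside it leaves that coefficient unchanged, so every such restriction is nonzero somewhere. A nonzero binomial that has a zero has the same zeros as $\varphi-\log(\beta/\alpha)$. $\square$

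**Three identities.** Let $U,V,U',V'$ be product operators, and let $\log w$ and $\log w'$ have degree at most $d$. Put $B=U'^{-1}U$ and $D=V'V^{-1}$. Then
$$UM_wV-U'M_{w'}V'=U'EV,\qquad E=BM_w-M_{w'}D.\tag{3}$$

We may permute the values of each coordinate of $w'$ and absorb the permutations into $U'$ and $V'$. This permutes the rows of each $D_i$. By the Leibniz formula, we can thus arrange that
$$\prod_u|D_i(u,u)|\ge|\det D_i|/\kappa!>0.\tag{4}$$
Define $c_i(u)=B_i(u,u)/D_i(u,u)$, viewed as a function of $x_i$. Put $c=\prod_ic_i$ and
$$Q_i=B_iM_w-M_{wc_i}D_i .$$

First, the block $Q_i^{uv}$ is multiplication by
$$F^{uv}=B_i(u,v)w_v-D_i(u,v)c_i(u)w_u,$$
and $F^{uv}/w_u$ is a binomial of degree $d-1$. Since $E^{uv}=B_i(u,v)B_{-i}M_{w_v}-D_i(u,v)M_{w'_u}D_{-i}$, we can eliminate $w'$:
$$E^{uv}-\frac{D_i(u,v)}{D_i(u,u)}E^{uu}=B_{-i}M_{F^{uv}}.\tag{5}$$

Second, put $\varphi=\log(w/w')$ and $F=ce^{\varphi}-1$. Telescoping the operators $B_{>i}M_wM_{c_{\le i}}D_{\le i}$ over $i=0,\dots,k$ gives
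$$E=\sum_{i=1}^kB_{>i}Q_iM_{c_{<i}}D_{<i}+M_FM_{w'}D.\tag{6}$$

Third, $H^u=c_i(u)e^{\varphi_u-\varphi_0}-c_i(0)$ is a binomial of degree $d-1$. Direct substitution gives
$$H^u=c_i(0)F_u-c_i(u)e^{\varphi_u-\varphi_0}F_0,\qquad F_u-F_0=c_{-i}e^{\varphi_0}H^u.\tag{7}$$

### B.3 Proof of Theorem 1

**Lemma 2 (rank gap).** Two distinct transfer operators of order $d$ differ by an operator of rank at least $\kappa^{k-d}/2$.

*Proof.* Write the difference as in (3), and suppose that $\operatorname{rank}E<\kappa^{k-d}/2$. A block has rank at most $\operatorname{rank}E$. So by (5), $F^{uv}$ is nonzero at fewer than $\kappa^{k-d}$ points. Lemma 1, applied with $k-1$ variables and degree $d-1$, gives $F^{uv}=0$. Hence every $Q_i$ vanishes.

By (6), $F$ is now nonzero at fewer than $\kappa^{k-d}/2$ points. The first identity in (7) and Lemma 1 give $H^u=0$ for all $i$ and $u$. The second shows that $F$ is constant. Thus $F=0$ and $E=0$. $\square$

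Suppose that the truth has parameter $\theta$ and another explanation has parameter $\theta'$. By Proposition 1,
$$\sum_zp_s(\cdot,z)^\top K_{s,z}\,(T_{\theta_z}-T_{\theta'_z})=0 .$$
If some $T_{\theta_z}\ne T_{\theta_z'}$, Lemma 2 confines $p_s$ to a linear subspace of codimension at least $\kappa^{k-d}/2$.

The pair $(\theta,\theta')$ has $2J(N_d+2k\kappa(\kappa-1))$ parameters. By (1), the union of these subspaces is a cone of positive codimension, so it meets the simplex in a null set. Outside that set the transfer operators agree, and Proposition 1 determines $\mathcal L_t$. $\square$

### B.4 Proof of Theorem 2

Let $\mathcal P_j$ be the space of functions of degree at most $j$ on $\{0,1\}^k$. Write $p,q$ for $p_s,p_t$. Rescaling either vector does not affect the argument, so we drop their normalization. Then
$$\mathcal M=\{(p,q)>0:\log q-\log p\in\mathcal P_d\}$$
is a manifold. It is semialgebraic because $\mathcal P_d^\perp$ has an integer basis.

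Let $\mathcal G$ be the $2k$-dimensional group of tensor products of invertible $2\times2$ matrices with unit column sums. Any other explanation has latent laws $(Bp,Dq)\in\mathcal M$, where $B=(K_s'^\top)^{-1}K_s^\top$ and $D=(K_t'^\top)^{-1}K_t^\top$ belong to $\mathcal G$.

**Part 1.** Theorem 1 covers $d\le3$, so let $4\le d\le k-3$. The space $\mathcal H=\mathcal P_{k-3}^\perp$ consists of the products of the full parity $(-1)^{\sum x_i}$ with elements of $\mathcal P_2$. Its dimension is $1+k+\binom k2$.

Suppose, for contradiction, that a non-null set of pairs has an explanation in which some $B_i$ is not a permutation matrix. On an open subset of $\mathcal M$, select such $(B,D)$ smoothly.

*Step 1: differentiate the model.* For each $\rho\in\mathcal H$, the quantity $\langle\rho,\log Dq-\log Bp\rangle$ vanishes along the selection. At any given point, its partial derivative in $(B,D)$ vanishes for all $\rho$ in a subspace of codimension at most $4k$. For these $\rho$, the chain rule shows that its partial derivative along $\mathcal M$ vanishes too. The direction $(p\phi,0)$ is tangent to $\mathcal M$ for $\phi\in\mathcal P_4$. Therefore
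$$\Psi_\phi(p;B,\rho):=\big\langle\rho,\;B(p\phi)/Bp\big\rangle=0\quad\text{for all }\phi\in\mathcal P_4.\tag{8}$$

A factor $B_i$ that is not a permutation matrix has a row $u$ with no zero entry. The $\rho\in\mathcal H$ with $\rho_u=0$ form a space of dimension $k$, which is less than $\dim\mathcal H-4k$. So we can take $\rho_u\ne0$. Thus every $p$ in an open set satisfies (8) for some such $(B,\rho)$ with $Bp>0$.

*Step 2: differentiate again.* On a smaller open set, select $(B,\rho)$ smoothly in $p$, with $i$ and $u$ fixed. This pair has $O(k^2)$ parameters. As in Step 1, at each point $\nabla_p\Psi_\phi=0$ for all $\phi$ in a subspace of $\mathcal P_4$ of codimension $O(k^2)$.

Put $Y=BM_\phi B^{-1}$. We claim that some $\phi$ in this subspace makes $M_\rho Y$ non-diagonal.

If $M_\rho Y$ is diagonal, then $\phi$ is constant on the support of row $x$ of $B$ whenever $\rho(x)\ne0$. Each $B_j$ is invertible, so there is a coordinate flip $\pi$ with $B_{-i}(y,\pi y)\ne0$ for all $y$. Considering the rows $x=(u,y)$ gives
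$$\rho_u(y)\,(\phi_1-\phi_0)(\pi y)=0\quad\text{for all }y .$$
As $\phi$ ranges over $\mathcal P_4$, the second factor ranges over all functions of degree at most $3$ in $k-1$ variables.

Up to signs, $\rho_u$ is a nonzero function of degree at most $2$. By the proof of Lemma 1, multiplication by it is injective on functions of the variables outside one of its highest monomials. So the displayed condition has codimension at least $\binom{k-3}{3}$. For large $k$, this proves the claim.

*Step 3: count equations.* In the coordinates $p'=Bp$,
$$\Psi_\phi=\sum_{x,y}\rho(x)Y(x,y)\,p'(y)/p'(x).$$
The matrix $Y$ is a sum of operators that each act on at most four coordinates. So $Y(x,y)=0$ beyond Hamming distance $4$, and $x\mapsto Y(x,x\oplus e)$ has degree at most $4$ for each $e$.

For some $e\ne0$, the function $\rho(x)Y(x,x\oplus e)$ is nonzero. Up to signs it has degree at most $6$, so it is nonzero at $2^{k-6}$ points or more. Among them, choose at least $2^{k-6}/(k+1)^8$ points at pairwise distance greater than $8$.

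At each chosen $x$, the equation $\partial\Psi_\phi/\partial p'(x)=0$ is a nontrivial Laurent polynomial equation, because it contains the monomial $p'(x\oplus e)/p'(x)^2$. It involves only entries of $p'$ within distance $4$ of $x$. These equations therefore use disjoint sets of variables.

So for fixed $(B,\rho,\phi)$, the solutions have codimension at least $2^{k-6}/(k+1)^8$. The triple has only $O(k^4)$ parameters. For large $k$ the solutions cannot fill an open set, which is a contradiction.

*Step 4: conclude.* For almost every pair, $B$ must therefore be a coordinate flip. By symmetry, so must $D$. Flips preserve $\mathcal P_d$, so $(D-B)\log p\in\mathcal P_d$.

If $B\ne D$, they act with opposite signs on some parity of degree at least $k-1$. Then $\log p$ is orthogonal to that parity, which is a null condition. Hence $B=D$. The second explanation only renames slice values, and it has the same $\tilde w$.

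**Part 2.** Now $\mathcal M$ has codimension at most $k+1<2k$. So the map $(p,q,D)\mapsto(p,D^{-1}q)$ on $\mathcal M\times\mathcal G$ has a domain of larger dimension than its codomain. Its rank does not depend on $D$, and it is locally constant outside a null set of $(p,q)$.

The constant rank theorem gives a curve $(p,D_\lambda q)\in\mathcal M$ with $D_0=I$ and nonzero derivative $\dot D$ at $0$. For small $\lambda$, the channels defined by $K_t^\top D_\lambda^{-1}$ remain valid. They produce the same observed target law, and the source is unchanged.

It remains to show that $\dot Dq\ne0$. The factor of $D_\lambda$ at $i$ acts on moments by a substitution $x_i\mapsto\alpha_ix_i+\beta_i$. It follows that $D_\lambda$ multiplies the covariance of $x_i$ and $x_j$ by $\alpha_i\alpha_j$.

For almost every pair, all covariances under $q$ are nonzero. Then $\dot Dq=0$ would force $\dot\alpha_i+\dot\alpha_j=0$ for all $i\ne j$, so $\dot\alpha=0$. The means would give $\dot\beta=0$, contradicting $\dot D\ne0$. Thus $\mathcal L_t$ varies along the curve whenever $\langle\bar\ell,\dot Dq\rangle\ne0$. $\square$

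### B.5 Proof of Theorem 3

Constants $C$ depend only on $\kappa,d,J,A,L$, and $k$ is larger than a constant of this kind.

If the factors of a product operator $G$ have norm at most $A'$, then $\|G_i\mathbf 1\{x_i=u\}\|_R\le2\kappa A'R$ for $u\neq 0$. Since $G_i1=1$, we get
$$\|Gf\|_R\le\|f\|_{2\kappa A'R}.\tag{9}$$
Also $\|e^\varphi\|_R\le\exp(R^d\|\varphi\|_1)$ when $\deg\varphi\le d$. Hence
$$\|T_\theta\chi_a\|_1\le CR_0^{|a|}\qquad\text{for all }\theta\in\Theta.\tag{10}$$

#### B.5.1 Estimation for rigid sources

For a tuple of operators $W=(W_z)$, put
$$\Delta(W)=\max_aR_0^{-|a|}\,\big|\mathbb E_s[(W_Z\chi_a)(\tilde g)]\big|.$$
For $\Gamma\ge1$, call the source *$\Gamma$-rigid* if $\max_z\sup|W_z1|\le\Gamma\Delta(W)$ whenever $W_z=T_{\theta_z}-T_{\theta'_z}$ with $\theta,\theta'\in\Theta^J$. This property depends only on the source law of $(\tilde g,Z)$.

**Lemma 3.** For a $\Gamma$-rigid source, Algorithm 1 has error at most $C\Gamma\zeta$ with probability at least $1-\varepsilon$, where
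$$\zeta=\nu+\sqrt{\frac{k+\log(1/\varepsilon)}{\min(n_s,n_t)}}.$$

*Proof.* Consider the target averages of $\chi_a$ and the source averages of $\mathbf 1\{Z=z\}\chi_a$ and $\mathbf 1\{Z=z\}\chi_a\ell$. By Hoeffding's inequality, with probability at least $1-\varepsilon$ all $(2J+1)\kappa^k$ of them are within $C\zeta$ of their expectations under the model.

Let $\theta$ be the true parameter. By (10) and Proposition 1, every $\theta'\in\Theta^J$ satisfies
$$|\hat\Delta(\theta')-\Delta(T_\theta-T_{\theta'})|\le C\zeta.$$
So $\hat\Delta(\hat\theta)\le\hat\Delta(\theta)\le C\zeta$, and hence $\Delta(T_\theta-T_{\hat\theta})\le C\zeta$. Rigidity puts the estimated weights uniformly within $C\Gamma\zeta$ of $\tilde w_z$. Finally, (10) and Proposition 1 give $|\hat{\mathbb E}_s[\tilde w_Z\ell]-\mathcal L_t|\le C\zeta$. $\square$

#### B.5.2 A stable rank gap

Set $m=\lceil k^{d+3/2}\rceil$. Call a product operator *tame* if its factors and their inverses have norm at most $C$. We use two notions of smallness, where each $C_R$ depends only on $R$ and the fixed parameters.

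- For an operator, $X\lesssim\eta$ means that $\|Xf\|_R\le C_R\eta\|f\|_{C_R}$ for all $R\geq 1$ and all $f$. For a function, $F\lesssim\eta$ means that $\|F\|_R\le C_R\eta$ for all $R\geq 1$, which implies $M_F\lesssim\eta$.
- $X\prec_j\eta$ means that $\|\Pi_jXf\|_1\le C\eta\|f\|_C$ for all $f$ in some subspace of codimension at most $Cm$.

Bounds of the first kind add and multiply. By (9), tame operators are $\lesssim1$. So is $e^{\varphi}$ when $\deg\varphi\le d$ and $\|\varphi\|_1\le C$. Bounds of the second kind obey three rules.

**(a)** $X\lesssim\eta$ implies $X\prec_j\eta$. If $X\prec_j\eta$ and $X'\prec_j\eta$, then $X+X'\prec_j\eta$, by intersecting the subspaces.

**(b)** If $X\prec_j\eta$ and $Y\lesssim1$, then $XY\prec_j\eta$, by taking the preimage of the subspace.

**(c)** If $G$ is tame and $GX\prec_j\eta$, then $G_{-i}X^{uv}\prec_{j-1}\eta$. Indeed, this operator is the block $(G_i^{-1}GX)^{uv}$. On the input side, $\|\mathbf 1\{x_i=v\}f\|_R\le\kappa R\|f\|_R$. On the output side, $\|\Pi_{j-1}(G_i^{-1}h)_u\|_1\le C\|\Pi_jh\|_1$ for every $h$.

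Each use of a rule enlarges the constants. Every derivation below has depth bounded in terms of $d$, so they remain independent of $k$.

**Lemma 4.** Let $G$ be tame on between $k-d$ and $k$ variables. Suppose that $GM_F\prec_{d+2}\eta$, and that $F_u-F_0\lesssim\eta'$ for all $i,u$. Then $F\lesssim\eta+k\eta'$.

*Proof.* Write $F=\lambda+F'$, where $\lambda$ is the constant coefficient. Every nonconstant monomial of $F$ contributes to some $F_u-F_0$, so $F'\lesssim k\eta'$. Rules (a) and (b) give
$$\lambda I=(GM_F-GM_{F'})G^{-1}\prec_{d+2}\eta+k\eta'.$$
The functions of degree at most $d+2$ form a space of dimension at least $\binom{k-d}{d+2}>Cm$. So the subspace contains a nonzero such $f$. For it, $\Pi_{d+2}f=f$ and $\|f\|_C\le C^{d+2}\|f\|_1$. Hence $|\lambda|\le C(\eta+k\eta')$. $\square$

**Lemma 5.** Let $0\le j<d$, and let $G$ be tame on between $k-d+j$ and $k$ variables. Let $F=\alpha e^\varphi-\beta$ be a binomial of degree $j$, with $|\alpha|,|\beta|,\|\varphi\|_1\le C$. If $GM_F\prec_{d+2+j}\eta$, then $F\lesssim k^j\eta$.

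*Proof.* For $j=0$, apply Lemma 4 with $\eta'=0$. For $j\ge1$, rules (c) and (a) give $G_{-i}M_{F_u-F_0}\prec_{d+1+j}\eta$. We have
$$(F_u-F_0)e^{-\varphi_0}=\alpha e^{\varphi_u-\varphi_0}-\alpha,$$
which is a binomial of degree $j-1$. Rule (b) and induction give $F_u-F_0\lesssim k^{j-1}\eta$. Now apply Lemma 4. $\square$

**Lemma 6.** Let $G$ be tame and $\theta,\theta'\in\Theta$. If $G(T_\theta-T_{\theta'})\prec_r\eta$, then $T_\theta-T_{\theta'}\lesssim k^{2d}\eta$.

*Proof.* Transfer operators are $\lesssim1$, so we may assume that $k^d\eta\le1$. Use (3) with $U=GK_s^{-1}$, $V=K_t$, and their primed versions. All the product operators involved are tame. By (4), $|D_i(u,u)|\ge1/C$, and so $|c_i(u)|\le C$. Rule (b) gives $U'E\prec_r\eta$.

*The operators $Q_i$ are small.* Rule (c) and (5) give $U_{-i}M_{F^{uv}}\prec_{r-1}\eta$. Multiply on the right by $M_{1/w_u}$. Since $r-1=d+2+(d-1)$, Lemma 5 applies and gives $F^{uv}\lesssim k^{d-1}\eta$. Thus $Q_i\lesssim k^{d-1}\eta$.

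*Products of the $c_i$ are bounded.* Applying $Q_i$ to the constant function shows that
$$c_i-1=w^{-1}\big((B_i-I)w-Q_i1\big).$$
The operator $B_i-I$ annihilates monomials that do not involve $x_i$. Therefore
$$\sum_i\|(B_i-I)w\|_R\le C\sum_a|a|\,|w[a]|R^{|a|}\le C\|w\|_{2R}.$$
Since $k^d\eta\le1$, we obtain $\sum_i\|c_i-1\|_R\le C_R$. By submultiplicativity, the product of any subset of the $c_i$ is $\lesssim1$. So the sum in (6) is $\lesssim k^d\eta$.

*The remaining term is small.* By (6) and rules (a) and (b), $U'M_F\prec_rk^d\eta$. Rule (c) gives $U'_{-i}M_{F_u}\prec_{r-1}k^d\eta$ for all $i,u$. The first identity in (7) then gives $U'_{-i}M_{H^u}\prec_{r-1}k^d\eta$.

Lemma 5 yields $H^u\lesssim k^{2d-1}\eta$. By the second identity in (7), $F_u-F_0\lesssim k^{2d-1}\eta$. Lemma 4 now gives $F\lesssim k^{2d}\eta$. Hence $E\lesssim k^{2d}\eta$ by (6), and $T_\theta-T_{\theta'}=G^{-1}U'EV\lesssim k^{2d}\eta$. $\square$

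#### B.5.3 Perturbed sources are rigid

**Lemma 7.** With probability at least $1-e^{-k}$, the source (2) is $\Gamma$-rigid with $\Gamma=Ck^{6d+4}/\tau$.

*Proof.* Define a tame operator $S$ by
$$S_if=\frac1\kappa\sum_uf(u)+\frac1\kappa\sum_{u\ne0}\big(f(u)-f(0)\big)\mathbf 1\{x_i=u\}.$$
Then $(Sf)[a]=\kappa^{-k}\sum_g\psi_a(g)f(g)$. Put $G_z=SK_{s,z}$, using the true source channels. The expectation $\mathbb E_s[(W_Zf)(\tilde g)]$ is affine in $\xi$, and the coefficient of $\xi_{z,a}$ is
$$\frac{\tau}{JN}\,(G_zW_zf)[a].\tag{11}$$

*Normalization.* Lemma 6 provides a constant $C_0\ge1$ with the following property, for any difference $W_z$ of transfer operators from $\Theta$. If $\|\Pi_rG_zW_zf\|_1\le\eta\|f\|_{R_0}$ on a subspace of codimension at most $m$, then $\|W_z\chi_a\|_1\le C_0^{|a|+1}k^{2d}\eta$ for all $a$. This property is invariant under rescaling $W_z$.

Let $\mathcal W$ consist of the nonzero tuples $(T_{\theta_z}-T_{\theta'_z})_z$, rescaled so that
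$$\max_{z,a}C_0^{-|a|}\|W_z\chi_a\|_1=1.$$
Set $\eta_0=1/(2C_0k^{2d})$ and $\gamma=\tau\eta_0/(4JN^2)$. It suffices to show that $\Delta(W)>\gamma$ for all $W\in\mathcal W$. Indeed, $\sup|W_z1|\le1$ on $\mathcal W$, and $1/\gamma\le Ck^{6d+4}/\tau$.

*One tuple.* Fix $W\in\mathcal W$, and let $z$ attain the maximum above. By the choice of $\eta_0$, every subspace of codimension at most $m$ contains an $f$ with $\|f\|_{R_0}=1$ and $\|\Pi_rG_zW_zf\|_1>\eta_0$.

Put $a_0=0$. For $j=1,\dots,m$, we can therefore choose $f_j$ and $a_j$ successively, with $\|f_j\|_{R_0}=1$ and $1\le|a_j|\le r$, such that
$$(G_zW_zf_j)[a_l]=0\quad(0\le l<j),\qquad |(G_zW_zf_j)[a_j]|>\eta_0/N .$$

Let $Y_j=\mathbb E_s[(W_Zf_j)(\tilde g)]$. Then $|Y_j|\le\Delta(W)$. By (11), $Y_j$ does not depend on $\xi_{z,a_l}$ for $1\le l<j$, and its coefficient on $\xi_{z,a_j}$ exceeds $4\gamma$ in absolute value. Integrating out $\xi_{z,a_1},\dots,\xi_{z,a_m}$ in that order gives
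$$\Pr[\Delta(W)\le2\gamma]\le2^{-m}.\tag{12}$$

*All tuples.* We use Warren's theorem in the form given by Goldberg and Jerrum (1995): $M\ge v$ real polynomials of degree at most $b$ in $v$ variables realize at most $(8ebM/v)^v$ sign patterns in $\{-,0,+\}^M$.

For $W\in\mathcal W$, each of the $J\kappa^{2k}$ numbers $(W_z\chi_a)(x)$ lies in $[-C_0^k,C_0^k]$. Each is a polynomial of degree at most $Ck^d$ in at most $Ck^d$ variables. These variables are the entries of the matrices $K_{s,z,i}^{-1}$ and $K_{t,z,i}$ and the shift parameters $\lambda_a$, for both $\theta$ and $\theta'$, together with the scale factor.

Compare each of these numbers with every multiple of $\gamma$ in that interval. Since $\tau\ge2^{-k}$, this uses at most $e^{Ck}$ polynomials. So there are at most $\exp(Ck^{d+1})$ sign patterns.

Choose one representative in $\mathcal W$ for each pattern that occurs. This choice does not depend on $\xi$. Tuples with the same pattern have all their numbers within $\gamma$ of each other, so their values of $\Delta$ differ by at most $\gamma$.

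By (12), all representatives have $\Delta>2\gamma$, except with probability at most
$$\exp(Ck^{d+1})\,2^{-m}\le e^{-k}.$$
On that event, $\Delta>\gamma$ throughout $\mathcal W$. $\square$

Lemmas 3 and 7 prove Theorem 3. $\square$

### B.6 Proof of Proposition 2

Write the source as $2^{-k}(1+\tau h(g))$, where $|h|\le1$. Put $x=2g_1-1$, $\tilde x=2\tilde g_1-1$ and $\bar x=\mathbb E_s[x]$, so that $|\bar x|\le\tau$. Let $\ell=g_1$. Make all other slices noiseless, and let $\mathbb E_s[\tilde x\mid x]=x/2$. For $0<\mu\le1/2$, consider two targets.

- Target I has $w=1+\mu(x-\bar x)$ and the source channel.
- Target II has $w=1$ and $\mathbb E_t[\tilde x\mid x]=(x+\mu)/2$.

Both are allowed by $A\ge3$ and $L\ge4$. Their performances differ by $\mu(1-\bar x^2)/2\ge3\mu/8$.

At any observed point, their probabilities differ by
$$2^{-k-1}\mu\,\Big|\sum_{x=\pm1}(1+\tau h)\big(x-\bar x(1+\tilde xx/2)\big)\Big|\le\tfrac52\,\mu\tau\,2^{-k}.$$
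Target II gives every point probability at least $\frac382^{-k}$. So the chi-squared divergence is at most $17\mu^2\tau^2$.

Take $\mu=\min\{1/2,\,1/(6\tau\sqrt{n_t})\}$. The target samples then have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. The source samples have the same law. Le Cam's two-point argument gives error at least $3\mu/16$ with probability at least $1/4$ under one of the targets. $\square$

## C Extended Related Work

### C.1 Measurement Error

Identification from several measurements is developed by Allman et al. (2009) and, recently, Egami and Shin (2026). Vollmer et al. (2026) use a single proxy with a known error mechanism, and Farahi and Vashistha (2026) use an audit sample.

The idea that functional form can replace side information is older. See Schennach and Hu (2013) for classical additive error, Adams et al. (2019) for an underreported exposure, and Duan et al. (2021) for a misclassified outcome. In our setting every covariate is misclassified, their joint law has no assumed Markov structure, and the errors differ between the two samples.

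Taking controls as the source and treated units as the target makes part 2 of Assumption 1 a logistic propensity model. Our theorems then apply to the effect on the treated when all confounders are misclassified at unknown, arm-specific rates.

### C.2 Distribution Shift

Target accuracy cannot be identified without assumptions on the shift (Garg et al., 2022). Sparse joint shift (Chen et al., 2022) and exponential tilting (Maity et al., 2023) allow label-dependent ratios. They observe the features exactly, and obtain identification from linear independence or anchor sets.

Proxy methods for latent shift assume that the proxy mechanism is the same in all domains. They also use concept variables or several source domains (Alabdulmohsin et al., 2023; Tsai et al., 2024; Rahiminasab et al., 2026).

### C.3 Generic Uniqueness and Smoothed Analysis

The closest mathematical result comes from quantum information. When $\kappa=2$ and $d=J=1$, the transfer operator is a tensor product, and its uniqueness follows if the source tensor has no local symmetries. Gour et al. (2017) prove that generic complex tensors have none for $k\ge5$, which is a better range than Theorem 1 gives in that case. Their result does not cover interacting or label-dependent shifts, and it gives no stability bound.

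Differentiating a hypothetical second solution, as in Theorem 2, follows the tangent-space approach to generic uniqueness (Chiantini and Ciliberto, 2002). The aim of converting generic uniqueness into polynomial bounds under perturbation follows work on tensor decomposition (Bhaskara et al., 2014). The relation $\prec$ is a bound on Gelfand numbers. To our knowledge, the stable rank gap, the threshold $k-3$, and the resulting guarantees for evaluation with unknown noise are new.
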